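# Faster Fourier space branch-and-bound, and random quadratic assignment in time $(n!)^{1/4+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kondor's Fourier space algorithm for the quadratic assignment problem (QAP) has a stated running time of $O((1+c)n^3)$, where $c$ is the number of recursive calls. No nontrivial bound on $c$ was given.

We first lower the cost of a call. On every instance, the search can be run in $n^{9/4+o(1)}+c\,n^{3/2+o(1)}$ arithmetic operations, with its trace norm bounds evaluated to inverse polynomial accuracy. It still returns an exact optimum.

We then lower the number of calls by changing the search tree. The resulting algorithm is deterministic, always exact, and uses polynomial space. For two independent random matrices with i.i.d. bounded entries, it runs in time $(n!)^{1/4+o(1)}$ with high probability, whereas the original search makes $(n!)^{1-o(1)}$ calls. The same upper bound holds when only one matrix is random and the other, after centering, has balanced rows, small entries and stable rank $n^{1-o(1)}$.

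## 1 Introduction

Let $A,A'\in\mathbb R^{n\times n}$ have zero diagonals. The **quadratic assignment problem** asks for a permutation $\sigma\in\mathbb S_n$ maximizing

$$f(\sigma)=\sum_{i,j=1}^n A_{\sigma(i),\sigma(j)}\,A'_{i,j}.\tag{1.1}$$

Kondor [11] solves it by branch-and-bound on a tree of cosets, bounding $f$ on each coset by the trace norms of its Fourier components. His main result [11, Theorem 6.1] is a running time of $O((1+c)n^3)$ for a search that makes $c$ calls. More precisely, his analysis gives $O(n^3)$ for a single bound, and a call computes up to $n$ bounds. He leaves open the problem of bounding $c$. This paper improves both factors of the running time.

The first improvement applies to all instances. For every fixed $\delta>0$, Theorem 6.1 implements the search in

$$O\big((n^{9/4+\delta}+c\,n^{3/2+\delta})\log^2(n/\varepsilon)\big)$$

arithmetic operations, where each bound is overestimated by at most $\varepsilon\|A\|_F\|A'\|_F$ and $c$ counts the calls of this run. Some tolerance is also implicit in the singular value decompositions of [11]. Near the top of the tree, bounding all the children of a node now takes less amortized time than writing down the Fourier transform of one of them.

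The second and larger improvement concerns random instances. We arrange the two-sided cosets in a tree that depends on the input, and this makes a much stronger pruning rule valid. Suppose that $A$ has i.i.d. bounded entries. Suppose also that the centered version of $A'$ has stable rank at least $n^{\gamma-o(1)}$, squared row norms at most $K+o(1)$ times their average, and small entries in the sense of Section 5. Theorem 6.2 shows that with high probability the total running time is at most $(n!)^{\mu(\gamma/K)+o(1)}$, where

$$\mu(\theta)=\max_{0\le t\le1}(t-\theta t^2)=\begin{cases}1-\theta&\text{if }0<\theta\le 1/2,\\ 1/(4\theta)&\text{if }1/2\le\theta\le1.\end{cases}\tag{1.2}$$

For two independent random matrices the exponent is $1/4$. On the same instances the exponent of the original search is $1$ (Proposition 7.1). We do not claim a better worst-case bound on the number of nodes.

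**Related work** Later uses of the Fourier method [14], including the recent work of Schneider and Frey [17], retain the cost of $O(n^3)$ per bound. Current practical solvers such as [9] use semidefinite bounds and are assessed by experiment. For small integer weights, the method of Williams [24] gives worst-case time $(n!)^{\omega/3+o(1)}$ with superexponential space, where $\omega\le9/4$ [13] is the exponent of matrix multiplication. Recent clique algorithms lower the exponent $\omega/3$, and in small space they reach $5.97/6$; see [10] and its references. We know of no earlier exact algorithm with a proved exponent of $1/4$, or even $1/2$, on random QAPs.

Closest in spirit to our second result, Swernofsky and Xu [19] prune partial assignments to solve semi-random Boolean Max-$k$-CSP in time $(2-\epsilon)^n$ and polynomial space. Du, Gong and Huang [7] determine the optimal overlap of two independent random graphs and study how well it can be approximated in polynomial time. Our tree combines the familiar operation of deleting a lightest vertex, as in [5], with reverse search [2].

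Our first result builds on Sankowski's lazily updated matrix inverse [16] and on the encoding of matrix formulas as inverses [3]. Updating traces of matrix functions through rational approximation is also an established idea; see [6]. Inverse data structures with exponent slightly below $3/2$ have just been announced [18], and we do not use them.

## 2 Cosets and their Fourier space bounds

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_F$ for the trace, spectral and Frobenius norms. The entrywise product is $\circ$, and logarithms are natural.

A **partial assignment** is an injection $\alpha\colon S\to[n]$ with $S\subseteq[n]$. Its size is $|\alpha|=|S|$, and we put $k=n-|S|$. The permutations extending $\alpha$ form a two-sided coset of $\mathbb S_k$. After numbering the free indices on each side, $f$ restricts to a function $f_\alpha\colon\mathbb S_k\to\mathbb R$.

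For a partition $\lambda$ of $k$, let $\rho_\lambda$ be the corresponding real orthogonal irreducible representation, of dimension $d_\lambda$. Put $\widehat f_\alpha(\lambda)=\sum_\tau f_\alpha(\tau)\rho_\lambda(\tau)$. The bound of [11, Proposition 5.1] is

$$\max f_\alpha\le U(\alpha):=\frac1{k!}\Big(\widehat f_\alpha((k))+\sum_{\lambda\ne(k)}d_\lambda\|\widehat f_\alpha(\lambda)\|_1\Big).\tag{2.3}$$

We keep the sign of the first term, which makes no difference for the non-negative matrices of [11]. Renumbering the free indices multiplies the components by orthogonal matrices, so it does not affect $U$.

In the **coset search** of [11], a node has domain $\{k+1,\dots,n\}$, and its children assign $k$ to a free index $u$. Entering a node is one **call**. The call computes the bounds of all children and visits them in decreasing order of bound, skipping those whose bound does not exceed the best value found so far.

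We need a closed form for $U$. Let $X$ be the $0/1$ matrix with ones at the positions $(i,\alpha(i))$. Let $D$ and $E$ be the diagonal indicator matrices of the complements of $S$ and $\alpha(S)$. For $k\ge4$ define

$$x=D\mathbf 1,\qquad y=E\mathbf 1,\qquad P=D-x\,k^{-1}x^\top,\qquad Q=E-y\,k^{-1}y^\top,$$

$$A_\pm=\tfrac12(A\pm A^\top),\qquad A'_\pm=\tfrac12(A'\pm A'^\top),\qquad h_+=\tfrac2{k-2},\qquad h_-=\tfrac2k,$$

$$z=\sum_{i,j\in S}A_{\alpha(i),\alpha(j)}A'_{i,j},\qquad L=A'XA^\top+A'^\top XA.$$

**Proposition 2.1.** *For $k\ge4$,*

$$U(\alpha)=m+\|M\|_1+a_+a'_++a_-a'_-,\tag{2.4}$$

*where $m$ is the mean of $f_\alpha$, the numbers $a_\pm,a'_\pm$ are non-negative, and*

$$\begin{aligned}
m&=z+\frac{x^\top Ly}{k}+\frac{(x^\top A'x)(y^\top Ay)}{k(k-1)},\\
M&=P\big(L+A'_+x\,h_+\,y^\top A_+^\top+A'_-x\,h_-\,y^\top A_-^\top\big)Q,\\
a_\pm^2&=y^\top(A_\pm\circ A_\pm)y-\frac{(y^\top A_\pm y)^2}{k(k-1)}-h_\pm\|QA_\pm y\|^2.
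\end{aligned}$$

*The numbers $a'_\pm$ are given by the last formula with $A',x,P$ in place of $A,y,Q$. Moreover, $\|M\|_2\le6\|A\|_F\|A'\|_F$.*

*Proof.* Restrict all matrices to the free indices. Then

$$f_\alpha(\tau)=z+\sum_iL_{i,\tau(i)}+\sum_{i,j}A_{\tau(i),\tau(j)}A'_{i,j}.$$

Split the space of zero-diagonal $k\times k$ matrices into five orthogonal invariant subspaces:

- the matrices that are constant off the diagonal;
- the two spaces $V_\pm=\{(v_i\pm v_j)_{i\ne j}:v\perp\mathbf 1\}$;
- the spaces $R_+$ and $R_-$ of symmetric and antisymmetric matrices with zero row sums.

By Young's rule [15], these are irreducible, of types $(k)$, $(k-1,1)$ twice, $(k-2,2)$ and $(k-2,1,1)$.

The matrix $(v_i\pm v_j)_{i\ne j}$ has squared norm $4\|v\|^2/h_\pm$, and its inner product with $A$ is $2v^\top A_\pm\mathbf 1$. So, when $V_\pm$ is identified isometrically with $\mathbf 1^\perp$, the projection of $A$ becomes $\sqrt{h_\pm}\,QA_\pm y$. By Pythagoras' theorem, the projection of $A$ on $R_\pm$ has norm $a_\pm$. The same holds for $A'$.

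Expand the quadratic term of $f_\alpha$ over the five subspaces, and write the linear term as $x^\top Ly/k+\sum_i(PLQ)_{i,\tau(i)}$. This gives

$$f_\alpha(\tau)=m+\sum_iM_{i,\tau(i)}+\sum_{\lambda\in\{(k-2,2),(k-2,1,1)\}}\operatorname{tr}\big(\rho_\lambda(\tau)^\top C_\lambda\big),$$

where the $C_\lambda$ are outer products with trace norms $a_+a'_+$ and $a_-a'_-$. Since $M$ has zero row and column sums, its term has the same form, with $\lambda=(k-1,1)$ and $\|C_\lambda\|_1=\|M\|_1$. Uniqueness of the Fourier expansion gives $C_\lambda=d_\lambda\widehat f_\alpha(\lambda)/k!$, and (2.4) follows.

Finally, $\|L\|_2\le2\|A\|_F\|A'\|_F$. Since $kh_\pm\le4$, the two rank one terms of $M$ have total norm at most $4\sum_\pm\|A_\pm\|_F\|A'_\pm\|_F\le4\|A\|_F\|A'\|_F$. ∎

## 3 Updating the bounds along the tree

We evaluate (2.4) without forming $M$. An **expression** is a sum of $O(1)$ products of $O(1)$ matrices, all of whose dimensions are $1$ or $n$. Each factor must be a fixed matrix, one of $X,X^\top,D,E$, or a $1\times1$ matrix depending only on $k$. Sums, products and transposes of expressions are expressions. In particular, $L$ and $M$ are expressions.

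For a matrix $F$ with singular values $s_j$ and for $t>0$, put

$$\phi_t(F)=\sum_j\frac{s_j^2}{s_j^2+t^2}.$$

**Proposition 3.1.** *Fix $\delta>0$, an expression $F$, and $t>0$. Suppose that a depth-first search of the coset tree makes $c$ calls. In $O(n^{9/4+\delta}+c\,n^{3/2+\delta})$ operations in total, with a constant independent of $t$, we can supply each call having $k\ge5$ with the following data at every child $k\mapsto u$:*

1. *the value of $F$, if $F$ is $1\times1$;*
2. *the entry $F_{k,u}$ and the number $\phi_t(F)$, if $F$ is $n\times n$.*

*Proof.* We first reduce to inverses and determinants. Draw internally disjoint directed paths from a source to a sink, one for each product in $F$, and label their edges by the factors. Let $W$ be the block adjacency matrix of this graph, with the labels of parallel edges added. It is nilpotent and of order $O(n)$. Hence $N=I-W$ is invertible, and the source–sink block of $N^{-1}=\sum_jW^j$ is $F$.

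For $\phi_t$ we work over the ring $\mathbb R[\xi]/(\xi^2)$. Apply the same construction to $-(1+\xi)t^{-2}FF^\top$, but identify the source with the sink. The block of $N$ on the internal vertices is unipotent. Taking its Schur complement gives

$$\det N=\det\big(I+(1+\xi)t^{-2}FF^\top\big)=\big(1+\xi\,\phi_t(F)\big)\prod_j(1+s_j^2/t^2).$$

This is a unit of the ring, so $N$ is again invertible, and $\det N$ determines $\phi_t(F)$.

In both constructions, passing to the child $k\mapsto u$ changes only $X_{k,u}$, $D_{k,k}$, $E_{u,u}$ and the scalar factors. Let $J$ consist of positions $k$ and $u$ in each block of dimension $n$, together with all blocks of dimension one. Then $|J|=O(1)$, and the child's matrix $N'$ is obtained by adding a matrix $\Delta$ to $N_{J,J}$. With $G=N^{-1}$, the determinant lemma and the Woodbury identity give

$$\det N'=\det N\cdot\det(I+\Delta G_{J,J}),\qquad N'^{-1}=G-G_{:,J}(I+\Delta G_{J,J})^{-1}\Delta\,G_{J,:}.\tag{3.5}$$

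All the required data can be read from $\det N'$ or $(N'^{-1})_{J,J}$. They therefore cost $O(1)$ operations once $\det N$ and $G_{J,J}$ are known.

Let $b=\lceil\sqrt n\rceil$. Along the current path, store the determinants and the factors of the rank $O(1)$ corrections in (3.5). The **base** of a node at depth $\ell$ is its ancestor at depth $b\max(0,\lfloor\ell/b\rfloor-1)$. We keep the inverse at the base explicitly. An entry of the current $G$ then costs $O(b)$ operations, because fewer than $2b$ corrections separate the node from its base. A call needs $O(n)$ entries to form its own correction and $O(n)$ entries to serve its children, so it costs $O(nb)$.

It remains to pay for the explicit inverses. At the root, the inverse and determinant cost $O(n^{9/4+\delta})$ (Appendix A). Consider a node $v$ at depth $jb$ with $j\ge1$. We form its inverse only when the search first reaches a descendant of $v$ at depth $(j+1)b$, and we keep it until the search leaves $v$. To form it, add $b$ corrections to the inverse at the base of $v$. This is one product of an $O(n)\times O(b)$ matrix with an $O(b)\times O(n)$ matrix, which costs $O(n^{2+\delta})$.

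Charge this product to the $b$ nodes below $v$ on the current path. A node with depth in $(jb,(j+1)b]$ is charged only by its ancestor at depth $jb$, and so at most once. Thus there are at most $c/b$ products, of total cost $O(c\,n^{3/2+\delta})$. ∎

The trace norm can be recovered from a few values of $\phi_t$, by a standard use of the trapezoidal rule [21].

**Proposition 3.2.** *Let $r\ge1$ be an integer and $t_l=e^{l/r}$. If $F\in\mathbb R^{n\times n}$ and $\|F\|_2\le1$, then*

$$\Big|\,\|F\|_1-\frac2{\pi r}\sum_{|l|\le r^2}t_l\,\phi_{t_l}(F)\Big|\le2ne^{-r}.$$

*Proof.* It suffices to bound the error for one singular value $s\in(0,1]$ by $2e^{-r}$. Since $\int\operatorname{sech}(v)e^{-iwv}\,dv=\pi\operatorname{sech}(\pi w/2)$, Poisson summation gives

$$\frac2{\pi r}\sum_{l\in\mathbb Z}\frac{t_ls^2}{s^2+t_l^2}=\frac s{\pi r}\sum_{l\in\mathbb Z}\operatorname{sech}\Big(\frac lr-\log s\Big)=s+2s\sum_{j\ge1}\frac{\cos(2\pi jr\log s)}{\cosh(\pi^2jr)}.$$

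The last term has absolute value at most $4\sum_{j\ge1}e^{-\pi^2jr}\le e^{-r}/2$. Also $ts^2/(s^2+t^2)\le\min(t,1/t)$, so the terms with $|l|>r^2$ contribute at most $(4/\pi)e^{-r}$. ∎

## 4 Searching a tree of two-sided cosets

In the coset search, the bound at $\alpha$ must hold for every extension of $\alpha$. We now build a tree in which $\alpha$ is responsible only for those permutations that reduce to it when their least valuable assignments are deleted one at a time.

If $A$ is known to be symmetric or antisymmetric, first replace $A'$ by $A'_+$ or $A'_-$, respectively. This does not change $f$. Next, obtain $\bar A$ from $A$, and $B$ from $A'$, by subtracting the mean off-diagonal entry from each off-diagonal entry. If either result is zero then $f$ is constant, so we assume that neither is. For $\alpha$ with domain $S$ of size $\ell$, define

$$g(\alpha)=\sum_{i,j\in S}\bar A_{\alpha(i),\alpha(j)}B_{i,j},\qquad p_S=\frac{\sum_{i,j\in S}B_{i,j}^2}{\|B\|_F^2},\qquad q_\ell=\frac{\ell(\ell-1)}{n(n-1)}.$$

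On permutations, $g=f-\widehat f((n))/n!$ is the objective function with its trivial Fourier component removed. Its maximum $g^*$ over $\mathbb S_n$ satisfies $0\le g^*\le\|\bar A\|_F\|B\|_F$.

Given a threshold $T\ge0$, put

$$w_T(\alpha)=g(\alpha)-\tfrac T2\,p_S.$$

The second term will offset the larger variance of $g(\alpha)$ on domains that carry more of the weight of $B$. Let $\alpha-i$ be the restriction of $\alpha$ to $S\setminus\{i\}$. The **parent** of a nonempty $\alpha$ is the restriction $\alpha-i$ with the largest value of $w_T$, ties going to the smallest $i$. This defines a tree on all partial assignments, rooted at the empty one.

**Proposition 4.1.** *If a permutation $\sigma$ lies below $\alpha$ in this tree and $\ell=|\alpha|\ge2$, then*

$$g(\sigma)\le\frac T2+\frac{w_T(\alpha)}{q_\ell}.$$

*Proof.* Consider any $\alpha'$ of size $j\ge3$. The number $w_T(\alpha')$ is a sum over pairs of distinct indices in its domain, and each pair survives $j-2$ of the $j$ possible deletions. Therefore

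$$\max_iw_T(\alpha'-i)\ge\frac1j\sum_iw_T(\alpha'-i)=\frac{j-2}j\,w_T(\alpha')=\frac{q_{j-1}}{q_j}\,w_T(\alpha').$$

So $w_T(\alpha')/q_{|\alpha'|}$ does not decrease as $\alpha'$ climbs from $\sigma$ to $\alpha$. At $\sigma$ it equals $g(\sigma)-T/2$. ∎

Call $\alpha$ **$T$-alive** if

$$g(\alpha)\ge\tfrac T2\,(p_S+q_\ell).\tag{4.6}$$

Assignments of size $0$ or $1$ are always alive. A permutation $\sigma$ is alive exactly when $g(\sigma)\ge T$, and in that case Proposition 4.1 shows that all its ancestors are alive. Let $\mathcal N(T)$ be the number of $T$-alive partial assignments. By (4.6), $\mathcal N$ is non-increasing in $T$.

```
function solve(A, A') {
    for r = 0 to n² do
        T ← (1 − r/n²) ‖Ā‖_F ‖B‖_F ;
        best ← none ;
        explore(∅, T) ;
        if best ≠ none then return best ;
    end
}
function explore(α, T) {
    if |α| = n then
        if best = none or g(α) > g(best) then best ← α ;
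    else
        for each i outside the domain and u outside the range of α do
            α' ← α extended by i ↦ u ;
            if α' is T-alive and its parent is α then explore(α', T) ;
        end
    end
}
```

Figure 1: The threshold search.

**Proposition 4.2.** *On every instance, the threshold search returns a maximizer of $f$ and uses polynomial space. If $0\le T_0\le g^*-\|\bar A\|_F\|B\|_F/n^2$, it takes at most $n^{O(1)}\mathcal N(T_0)$ operations.*

*Proof.* A round with threshold $T$ reaches exactly those permutations with $g(\sigma)\ge T$. So the algorithm stops at the first threshold that is at most $g^*$, and it returns a maximizer. Such a threshold exists because the last one is $0$.

Consecutive thresholds differ by $\|\bar A\|_F\|B\|_F/n^2$, and the first is at least $g^*$. Hence all thresholds used are at least $T_0$. Each round enters only alive nodes, enters each at most once, and does polynomial work at each. The recursion has depth $n$. ∎

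## 5 Bounds for random instances

Fix a bounded, non-constant distribution $\mathcal D$ that does not depend on $n$. A **random matrix** has zero diagonal and is of one of three types.

- *Unrestricted* ($\chi=0$): all off-diagonal entries are i.i.d. from $\mathcal D$.
- *Symmetric* ($\chi=1$): the entries above the diagonal are i.i.d. from $\mathcal D$, and $A^\top=A$.
- *Antisymmetric* ($\chi=-1$): the entries above the diagonal are i.i.d. from $\mathcal D$, which has mean zero, and $A^\top=-A$.

In this section $A$ is random and $A'$ is deterministic. Let $B$ be derived from $A'$ as in Section 4, and let $B_i$ be its rows. We say that a sequence of such matrices is **$(\gamma,K)$-spread**, for constants $0<\gamma\le1\le K$, if

$$\frac{\|B\|_2^2}{\|B\|_F^2}\le n^{-\gamma+o(1)},\qquad \frac{\max_i\|B_i\|^2}{\|B\|_F^2}\le\frac{K+o(1)}n,\qquad \frac{\max_{i,j}B_{i,j}^2}{\|B\|_F^2}=o\Big(\frac1{n\log n}\Big).\tag{5.7}$$

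We assume (5.7) throughout the section.

The threshold search is unaffected by positive rescalings of the two matrices, or by adding a constant to the off-diagonal entries of $A$. For the analysis we may therefore assume that $\mathcal D$ has mean $0$ and variance $1$, and that $\kappa\|B\|_F^2=n$, where $\kappa=1+|\chi|$. Put

$$\theta=\gamma/K,\qquad\beta=\sqrt{2\theta\log n},\qquad b_{\max}=\max_{i,j}|B_{i,j}|=o(1/\beta).$$

For zero-diagonal matrices $C$ and $C'$,

$$\operatorname{Cov}\big(\langle C,A\rangle,\langle C',A\rangle\big)=\langle C,\,C'+\chi C'^\top\rangle.\tag{5.8}$$

Note that $B+\chi B^\top=\kappa B$.

Let $\zeta_e$ denote the independent entries of $A$. The function $\psi(t)=\log\mathbb E\exp(t\zeta_e)$ satisfies $\psi(t)=t^2/2+O(|t|^3)$ and $\psi'(t)=t+O(t^2)$ near zero. Hence, uniformly over linear forms $Y=\sum_ec_e\zeta_e$ with $\max_e|c_e|\le4b_{\max}$,

$$\log\mathbb E\,e^{\beta Y}=\big(\tfrac12+o(1)\big)\beta^2\operatorname{Var}Y.\tag{5.9}$$

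We need to know that the optimum is large, and that few nodes are alive at a large threshold.

**Proposition 5.1.** *For every fixed $\eta>0$, we have $g^*\ge(1-\eta)\beta n$ with probability $1-e^{-\Omega(n)}$.*

The proof is a second moment argument and is given in Appendix B.

**Proposition 5.2.** *For every fixed $0<\eta<1$, with probability $1-e^{-\Omega(n)}$,*

$$\mathcal N\big((1-\eta)\beta n\big)\le n^{(\mu(\theta)+3\eta)n}.$$

*Proof.* Let $Z(\alpha)=\sum_{i,j\in S}A_{\alpha(i),\alpha(j)}B_{i,j}$. By (5.8), its variance is $np_S$.

By Hoeffding's inequality, the mean off-diagonal entry of $A$ has absolute value at most $n^{-1/2}$ with probability $1-e^{-\Omega(n)}$. Since $|\sum_{i,j\in S}B_{i,j}|\le n\|B\|_F\le n^{3/2}$, on this event $g(\alpha)\le Z(\alpha)+n$ for all $\alpha$. As $p_S+q_\ell\le2$, every alive $\alpha$ of size $\ell$ then satisfies

$$Z(\alpha)\ge\tfrac12\beta n(p_S+q_\ell)-\eta\beta n-n.\tag{5.10}$$

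For fixed $\alpha$, Markov's inequality and (5.9) bound the probability of (5.10) by

$$\exp\Big(\beta^2n\big[\tfrac12p_S-\tfrac12(p_S+q_\ell)+\eta+o(1)\big]\Big)\le n^{(-\theta q_\ell+2\eta+o(1))n}.$$

There are at most $2^nn^\ell$ partial assignments of size $\ell$, and $q_\ell=(\ell/n)^2+O(1/n)$. The expected number satisfying (5.10) is therefore at most

$$\sum_{\ell=0}^n2^n\,n^{(\ell/n-\theta(\ell/n)^2+2\eta+o(1))n}\le n^{(\mu(\theta)+2\eta+o(1))n}.$$

A second use of Markov's inequality completes the proof. ∎

## 6 Computational complexity

We count real arithmetic operations, comparisons and square roots. Constants that depend only on $n$ and $\varepsilon$, such as the nodes $t_l$, are taken as given.

**Theorem 6.1.** *Fix $\delta>0$. For all real zero-diagonal $A,A'$ and all $0<\varepsilon<1$, the coset search can be run with bounds $\widetilde U$ satisfying*

$$U\le\widetilde U\le U+\varepsilon\|A\|_F\|A'\|_F$$

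*in $O\big((n^{9/4+\delta}+c\,n^{3/2+\delta})\log^2(n/\varepsilon)\big)$ operations, where $c$ is the number of calls it makes. It returns an exact maximizer of $f$.*

*Proof.* Discard the trivial case of a zero matrix, and rescale so that $\|A\|_F\|A'\|_F=1/6$. Then $\|M\|_2\le1$ by Proposition 2.1.

Consider the calls with $k\ge5$. Passing to the child $k\mapsto u$ increases $z$ by $L_{k,u}$. This entry is the same at the parent and the child, because the diagonals vanish. Apart from $z$, the formulas for $m$, $a_\pm^2$ and $a_\pm'^2$ are $1\times1$ expressions. So $O(1)$ applications of Proposition 3.1 give all terms of (2.4) except $\|M\|_1$ exactly.

Take $r=\lceil\log(24n/\varepsilon)\rceil$, and apply Proposition 3.1 to $M$ with each of the $2r^2+1$ nodes of Proposition 3.2. Add $2ne^{-r}$ to the resulting estimate. This gives an upper bound on $\|M\|_1$ with error at most $4ne^{-r}\le\varepsilon/6$.

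A call with $k\le4$ has at most $24$ permutations below it. Each can be evaluated from $z$ in $O(n)$ operations. The children's Fourier components have order at most two, so their bounds can then be computed exactly in constant time. Sorting and bookkeeping add $O(n\log n)$ operations per call.

All bounds are valid and all leaves are evaluated exactly, so the output is a maximizer. ∎

The run makes the same calls as a run with exact bounds, unless some comparison involving a bound is decided by a margin within the stated error. For integer data and error below $1$, we can use $\lfloor\widetilde U\rfloor$ in the pruning test. It then discards every branch that the exact test would discard against the same incumbent.

**Theorem 6.2.** *The threshold search solves every QAP instance exactly in polynomial space. Suppose that $A$ is a random matrix of any of the three types and that $B$ is $(\gamma,K)$-spread. Then, for every fixed $\delta>0$, with probability $1-e^{-\Omega(n)}$ the search takes at most*

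$$(n!)^{\mu(\gamma/K)+\delta}$$

*operations.*

*Proof.* The first statement is part of Proposition 4.2. For the second, use the normalization of Section 5, in which $\|\bar A\|_F\|B\|_F/n^2=O(n^{-1/2})$. Fix $0<\eta<\min(1,\delta/3)$.

By Proposition 5.1 with $\eta/2$ in place of $\eta$, we may take $T_0=(1-\eta)\beta n$ in Proposition 4.2, except with probability $e^{-\Omega(n)}$. Proposition 5.2 then bounds the running time by $n^{(\mu(\theta)+3\eta)n+O(1)}$. Since $n^n=(n!)^{1+o(1)}$, the theorem follows. ∎

The algorithm does not need to know $\mathcal D$, $\gamma$ or $K$.

**Corollary 6.1.** *With probability $1-o(1)$, the threshold search takes at most $(n!)^{1/4+o(1)}$ operations in each of the following cases.*

1. *$A$ and $A'$ are independent random matrices of the same type.*
2. *$A$ is an unrestricted or symmetric random matrix, and $A'$ is the adjacency matrix of a $d$-regular graph with $d/\log n\to\infty$ and $d\le n/2$, whose eigenvalues on $\mathbf 1^\perp$ have absolute value at most $\sqrt d\,n^{o(1)}$.*

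*Proof.* It suffices to verify (5.7) with $\gamma=K=1$, and to let $\delta$ tend to zero slowly.

In case 1, normalize the entries of $A'$ to mean $0$ and variance $1$. With probability $1-o(1)$, we have $\|A'\|_2=O(\sqrt n)$, the mean entry is $O(n^{-1/2})$, and every row has squared norm $(1+o(1))n$ (Appendix A). Then $\|B\|_2=O(\sqrt n)$, $\|B_i\|^2=(1+o(1))n$ for all $i$, and the entries of $B$ are bounded. Condition on such an $A'$.

In case 2, all rows of $B$ have squared norm $d(1-d/(n-1))=\Theta(d)$. Its entries are at most $1$ in absolute value, and $\|B\|_2\le\sqrt d\,n^{o(1)}+1$. ∎

The eigenvalue condition in case 2 holds automatically when $d=n^{o(1)}$.

## 7 Comparison to the coset search, and limitations

**7.1 The number of calls.** No faster evaluation of $U$ could have given Corollary 6.1, because the original tree is barely pruned on these instances.

**Proposition 7.1.** *If $A$ and $A'$ are independent random matrices of the same type, then with probability $1-o(1)$ the coset search makes $(n!)^{1-o(1)}$ calls.*

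*Proof.* Shifting the off-diagonal entries of either matrix adds the same constant to $f$ and to all bounds. So assume that both distributions have mean zero. Take the sign $-$ for the antisymmetric type and $+$ otherwise. By Appendix A and union bounds, the following hold with probability $1-o(1)$:

- $\max_\sigma|f(\sigma)|=O(n^{3/2}\sqrt{\log n})$;
- $\|A\|_2$ and $\|A'\|_2$ are $O(\sqrt n)$;
- every principal submatrix of $A_\pm$ or $A'_\pm$ of order $k\ge n^{4/5}$ has squared Frobenius norm $\Omega(k^2)$.

For the last statement, each of the at most $2^{n+1}$ submatrices fails with probability $e^{-\Omega(n^{8/5})}$.

The subtracted terms in $a_\pm^2$ and $a_\pm'^2$ are then $O(n)$. So (2.4) gives $U(\alpha)\ge\min f+\Omega(n^{8/5})>\max f$ whenever $k\ge n^{4/5}$. No such node is pruned, and there are at least $n!/\lceil n^{4/5}\rceil!=(n!)^{1-o(1)}$ of them. ∎

**7.2 The linear assignment variant.** A tighter bound in [11, 17] replaces $\|M\|_1$ by the value of a linear assignment problem, namely $\max_\tau\sum_iM_{i,\tau(i)}$. This value is non-negative, so Proposition 7.1 applies to that variant too. Theorem 6.1, like the theorem of [11] that it improves, concerns the trace norm bound.

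**7.3 Practicality.** Both results are asymptotic, and we have run no experiments. Theorem 6.1 uses fast matrix multiplication and makes no claim about floating point stability. With the older bounds $\omega<2.38$ and $\omega(1,0.53,1)<2.06$ (see [12]), and $b=\lceil n^{0.53}\rceil$, its exponents become $2.38$ and $1.53$. Theorem 6.2 uses no fast matrix multiplication, but its error term absorbs factors such as $2^n$.

## 8 Conclusions

We improved the running time of Fourier space branch-and-bound in two ways. On every instance, the amortized cost of a call falls from the stated $O(n^3)$ to $n^{3/2+o(1)}$, at inverse polynomial accuracy and after $n^{9/4+o(1)}$ preprocessing. On the random instances of Corollary 6.1, an input-dependent tree gives total time $(n!)^{1/4+o(1)}$ with high probability. Interleaving the two searches gives a single exact algorithm with both guarantees.

We do not know whether the exponent $1/4$ can be lowered, or whether a comparable exponent is possible for random $A$ and completely arbitrary $A'$.

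## 9 Appendix A: Results from algebraic complexity and probability

**Matrix multiplication.** For every fixed $\delta>0$, two real $n\times n$ matrices can be multiplied in $O(n^{9/4+\delta})$ operations [13]. An $n\times\lceil\sqrt n\rceil$ matrix can be multiplied by a $\lceil\sqrt n\rceil\times n$ matrix in $O(n^{2+\delta})$ operations [22]. Both statements hold over every field [1, Theorem 1.2].

Inverses and determinants can be computed within the first of these bounds [4]. The same is true over $\mathbb R[\xi]/(\xi^2)$, since for invertible $N_0$,

$$(N_0+\xi N_1)^{-1}=N_0^{-1}-\xi N_0^{-1}N_1N_0^{-1},\qquad\det(N_0+\xi N_1)=\big(1+\xi\operatorname{tr}(N_0^{-1}N_1)\big)\det N_0.$$

**Concentration.** Let the $\zeta_e$ be independent and lie in a fixed bounded interval. There is a constant $c_0>0$, depending only on that interval, for which the following hold.

- *Hoeffding's inequality* [23]. If $Y=\sum_ec_e\zeta_e$, then $\Pr(|Y-\mathbb EY|\ge t)\le2\exp(-c_0t^2/\sum_ec_e^2)$.
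- *Talagrand's inequality* [20]. If $Y$ is a convex function of $(\zeta_e)$ with Euclidean Lipschitz constant $\Lambda$, then $\Pr(|Y-\operatorname{med}Y|\ge t)\le4\exp(-c_0t^2/\Lambda^2)$.

**Spectral norm.** An $n\times n$ matrix with independent, uniformly bounded, mean zero entries has spectral norm $O(\sqrt n)$ with probability $1-e^{-\Omega(n)}$ [23, Theorem 4.4.5]. Applying this to the upper triangle covers the symmetric and antisymmetric types.

## 10 Appendix B: Proof of Proposition 5.1

We prove a weak second moment estimate and strengthen it by concentration, following the strategy of Frieze [8]. Fix a small $\epsilon>0$ and let $n$ be large in terms of $\epsilon$. Constants in $O(\cdot)$ do not depend on $\epsilon$.

For $S\subseteq[n]$ and $\sigma,\nu\in\mathbb S_n$, define

$$Y_S(\sigma)=\sum_{i\in S}\sum_{j=1}^nA_{\sigma(i),\sigma(j)}B_{i,j},\qquad v(S)=\kappa\sum_{i\in S}\|B_i\|^2,\qquad r_i(\nu)=\sum_{j=1}^nB_{i,j}B_{\nu(i),\nu(j)}.$$

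The entries of $B$ sum to zero, so $Y_{[n]}(\sigma)=g(\sigma)$. Also $v([n])=n$ and $v(S)\le K|S|+o(n)$. By (5.8) and the Cauchy–Schwarz inequality,

$$\operatorname{Var}Y_S(\sigma)\le v(S),\qquad\operatorname{Cov}\big(Y_S(\tau),g(\sigma)\big)=\kappa\sum_{i\in S}r_i(\sigma^{-1}\tau).\tag{10.11}$$

For $\tau=\sigma$ the covariance is $v(S)$. In particular, $\operatorname{Var}g(\sigma)=n$.

**Step 1: few permutations correlate many rows.** Let $H(\nu)=\{i:r_i(\nu)\ge\epsilon\}$. We claim that for every $h$,

$$\#\{\nu:|H(\nu)|=h\}\le n^{\,n-\gamma h+O(\epsilon n)}.\tag{10.12}$$

Fix such a $\nu$. Choose $R\subseteq[n]$ by including each index independently with probability $\epsilon$. Say that $i\in H(\nu)$ *fails* if

$$\sum_{j\in R}B_{i,j}B_{\nu(i),\nu(j)}<\epsilon^2/2.$$

This sum has mean at least $\epsilon^2$ and variance at most $\epsilon\,b_{\max}^2\|B_i\|^2$. By Chebyshev's inequality, the expected number of failures is at most $4\epsilon^{-3}b_{\max}^2n=o(n)$. So some $R$ with $|R|\le2\epsilon n$ has at most $\epsilon n$ failures. Let $H'$ be the set of indices in $H(\nu)\setminus R$ that do not fail. Then $|H'|\ge h-3\epsilon n$.

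To describe $\nu$, first specify $R$ and $H'$, in at most $4^n$ ways. Then specify $\nu$ outside $H'$, in at most $n^{n-|H'|}$ ways. This fixes $\nu$ on $R$.

For each $i\in H'$, we now know the vector $x^{(i)}$ with $x^{(i)}_{\nu(j)}=B_{i,j}$ for $j\in R$ and zeros elsewhere. It satisfies $\|x^{(i)}\|^2\le K+1$ and $(Bx^{(i)})_{\nu(i)}\ge\epsilon^2/2$. The number of coordinates of $Bx^{(i)}$ that are this large, and hence the number of choices for $\nu(i)$, is at most

$$4\epsilon^{-4}(K+1)\|B\|_2^2\le n^{1-\gamma+\epsilon}.$$

Altogether there are at most $4^nn^{\,n-\gamma(h-3\epsilon n)+\epsilon n}$ descriptions. This proves (10.12).

**Step 2: the first moment.** Let $\mathcal E_\sigma$ be the event that

$$|Y_S(\sigma)-\beta v(S)|\le\epsilon\beta n\qquad\text{for all }S\subseteq[n].$$

Tilt the law of $A$ by the density $e^{\beta g(\sigma)}/\mathbb Ee^{\beta g(\sigma)}$, and write $g(\sigma)=\sum_ec_e\zeta_e$. Under the tilted law, the $\zeta_e$ are still independent and bounded. Their means are $\psi'(\beta c_e)=(1+o(1))\beta c_e$, uniformly in $e$.

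The coefficient vectors of $Y_S(\sigma)$ and $g(\sigma)$ have norms at most $\sqrt n$ and inner product $v(S)$, by (10.11). So the tilted mean of $Y_S(\sigma)$ is $\beta v(S)+o(\beta n)$, by the Cauchy–Schwarz inequality. Hoeffding's inequality and a union bound over $S$ show that $\mathcal E_\sigma$ fails with tilted probability at most $2^{n+1}\exp(-c_0\epsilon^2\beta^2n/4)\le1/2$.

On $\mathcal E_\sigma$ we have $g(\sigma)\le(1+\epsilon)\beta n$. Undoing the tilt and using (5.9) gives

$$\Pr(\mathcal E_\sigma)\ge\tfrac12\,e^{-(1+\epsilon)\beta^2n}\,\mathbb Ee^{\beta g(\sigma)}\ge n^{-\theta n-O(\epsilon n)}.\tag{10.13}$$

**Step 3: the second moment.** Given $\sigma$ and $\tau$, put $H=H(\sigma^{-1}\tau)$, $S=[n]\setminus H$ and $Y=g(\sigma)+Y_S(\tau)$. By (10.11) and the definition of $H$,

$$\operatorname{Var}Y\le n+v(S)+4\epsilon n.$$

On $\mathcal E_\sigma\cap\mathcal E_\tau$ we have $Y\ge\beta(n+v(S)-2\epsilon n)$. The coefficients of $Y$ are at most $4b_{\max}$ in absolute value, so Markov's inequality and (5.9) give

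$$\Pr(\mathcal E_\sigma\cap\mathcal E_\tau)\le n^{-\theta(n+v(S))+O(\epsilon n)}\le n^{-2\theta n+\gamma|H|+O(\epsilon n)}.$$

The last step uses $v(S)\ge n-K|H|-o(n)$ and $\theta K=\gamma$.

On summing over $\tau$ with (10.12), the dependence on $|H|$ cancels. Since $n^n\le e^nn!$, we obtain

$$\sum_{\sigma,\tau}\Pr(\mathcal E_\sigma\cap\mathcal E_\tau)\le(n!)^2\,n^{-2\theta n+O(\epsilon n)}.$$

Together with (10.13) and the Cauchy–Schwarz inequality, this yields

$$\Pr\big(g^*\ge(1-\epsilon)\beta n\big)\ge\Pr\Big(\bigcup_\sigma\mathcal E_\sigma\Big)\ge\frac{\big(\sum_\sigma\Pr(\mathcal E_\sigma)\big)^2}{\sum_{\sigma,\tau}\Pr(\mathcal E_\sigma\cap\mathcal E_\tau)}\ge n^{-O(\epsilon n)}.\tag{10.14}$$

**Step 4: concentration.** The optimum $g^*$ is a maximum of linear forms whose coefficient vectors have norm $\sqrt n$. It is therefore convex and $\sqrt n$-Lipschitz in the $\zeta_e$. For $t=C\sqrt\epsilon\,\beta n$, Talagrand's inequality gives

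$$\Pr(|g^*-\operatorname{med}g^*|\ge t)\le4\,n^{-2c_0\theta C^2\epsilon n}.$$

For a large enough constant $C$, independent of $\epsilon$, this is smaller than the lower bound in (10.14). Hence $\operatorname{med}g^*\ge(1-\epsilon)\beta n-t$. Applying the same inequality again,

$$g^*\ge(1-\epsilon-2C\sqrt\epsilon)\,\beta n$$

with probability $1-e^{-\Omega(n\log n)}$. Choosing $\epsilon$ with $\epsilon+2C\sqrt\epsilon\le\eta$ proves the proposition. ∎
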